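\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.5in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Sph}{{\mathcal S}}
\newcommand{\ud}{\,{\mathrm d}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\fb}{\overline{f}}

\title{Learning Low-Density Separators by Comparing Two Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Ben-David, Lu, P\'al and
Sot\'akov\'a: the homogeneous hyperplane with the fewest sample points in a
shrinking margin converges to the hyperplane of lowest density. The pigeonhole
principle reduces the theorem to comparing the numbers of sample points in two
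non-random sets, and Markov's inequality settles that comparison. No
Vapnik-Chervonenkis theory and no uniform convergence statement is used. For
samples of size $m$, the proof allows margins $\omega(\log m/m)$ in place of
the original $\omega(1/\sqrt m)$. We also give short proofs of the two
one-dimensional consistency theorems of the same authors, and examine
distributions with unbounded support.
\end{abstract}

\section{Introduction}

Consistency proofs in learning theory commonly begin by showing that the sample
estimates the quality of every hypothesis at once. This can be much more than
an algorithm needs, and it is often the only difficult part of the argument.

In this paper we remove that step from the analysis of an unsupervised task:
\emph{given an i.i.d.\ sample from an unknown continuous density, locate the
hyperplane through the origin over which the density has the smallest
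integral.} The task was introduced by Ben-David, Lu, P\'al and
Sot\'akov\'a~\cite{BLPS}, who were motivated by semi-supervised learning and by
the stability of clustering. Their main result \cite[Theorem~4]{BLPS} concerns
the \emph{soft-margin} algorithm, which picks a hyperplane with the fewest of
the $m$ sample points within distance $\gamma(m)$. It states that this
algorithm is consistent if $\gamma(m)\to0$ and $\gamma(m)=\omega(1/\sqrt m)$.

Later work has been largely algorithmic. Pavlidis, Hofmeyr and
Tasoulis~\cite{PHT} minimize a kernel estimate of the integral and relate it,
for a fixed sample, to maximum margins. Hofmeyr~\cite{Hofmeyr} analyzes a
stochastic gradient method under smoothness assumptions. The only proof of the
consistency theorem that we know of is the original one.

That proof rests on two statements that are uniform over all hyperplanes. The
first is a Vapnik-Chervonenkis bound of order $\sqrt{d/m}$ in dimension $d$.
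This is the sharp form, usually obtained by chaining; with the classical
logarithmic factor the same calculation would miss part of the stated range of
$\gamma$. (Relative deviation bounds could be substituted, but they still need
symmetrization and a bound on the growth function.) The second is that the
normalized masses of thin strips converge uniformly to the hyperplane
integrals. In~\cite{BLPS} this is inferred from pointwise convergence of
continuous functions on a compact set, which requires a further argument.

We need neither statement. If the algorithm errs with constant probability,
then its output falls into one particular cell of side $1/m$ with at least
inverse polynomial probability. Whenever it does, the common part of the strips
of that cell holds no more sample points than the strip around the optimal
hyperplane. These are two non-random sets, and the first is heavier by a
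constant factor, so the event is less likely than any inverse polynomial. Beyond
compactness of the sphere, the tools are Markov's inequality and bounded
convergence.

The ingredients are classical, and our contribution is their arrangement.
Replacing a small cell of parameters by a one-sided envelope goes back to
Wald~\cite{Wald}; see Hess~\cite{Hess} for a later treatment of consistency
without uniform convergence. Our Lemma~\ref{lem:compare} is an instance of
Chernoff's method~\cite{Chernoff}. Combining a fine grid with an exponential
bound is customary in density estimation, where the scale $\log m/m$ is also
familiar; see Einmahl and Mason~\cite{EM} for much finer results at that scale.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:one} proves
the comparison lemma and the two consistency theorems on the unit interval.
Section~\ref{sec:high} proves the main theorem. \emph{Its entire proof consists
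of Lemma~\ref{lem:compare} and Section~\ref{sec:high}.} As in~\cite{BLPS}, the
domain there is the unit ball. Section~\ref{sec:unbounded} is a supplement on
what happens over all of $\R^d$, and we end with some questions.

\section{Preliminaries}
\label{sec:prelim}

For $d\ge2$, let $\F_d$ consist of the probability densities on $\R^d$ that are
continuous on the closed unit ball and vanish outside it. Let $\F_1$ consist of
the continuous densities on $[0,1]$. We write $\mu$ for the distribution with
density $f$, $S$ for an i.i.d.\ sample of size $m$ from $\mu$, and $|A\cap S|$
for the number of sample points in $A$. For $\bw$ in the unit sphere
$\Sph^{d-1}$, put
$$
h(\bw)=\{\bx\in\R^d:\bw^T\bx=0\},\qquad
\fb(\bw)=\int_{h(\bw)}f(\by)\ud\by ,
$$
where the integral is $(d-1)$-dimensional. Hyperplanes are compared by
$D_E(\bw,\bw')=1-|\bw^T\bw'|$. On the unit interval a cut is a point $x$, and
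we set $\fb=f$ and $D_E(x,x')=|x-x'|$.

\begin{definition}[\cite{BLPS}]
An algorithm $L$, that is, a measurable map from samples to cuts, is
\emph{consistent} for a family of densities if the following holds for every
member $f$ whose $\fb$ has a unique minimizer $\bw^*$ (up to sign when
$d\ge2$):
$$
\lim_{m\to\infty}\Pr\,[D_E(L(S),\bw^*)\ge\epsilon]=0
\qquad\text{for every }\epsilon>0 .
$$
\end{definition}

Two more distances appear in~\cite{BLPS}: the difference
$D_f(\bw,\bw^*)=|\fb(\bw)-\fb(\bw^*)|$, and the mass $D_\mu(\bw,\bw^*)$ of the
symmetric difference of the half-spaces, minimized over orientations. Both tend
to $0$ as $\bw\to\pm\bw^*$, by bounded convergence. For $D_\mu$, use
$\mu(h(\bw^*))=0$. For $D_f$, write
$\fb(R\bw^*)=\int_{h(\bw^*)}f(R\by)\ud\by$ and let the rotation $R$ tend to the
identity. (On the interval both claims are immediate.) So consistency for $D_E$
implies consistency for all three distances.

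\section{The Problem on the Unit Interval}
\label{sec:one}

Throughout this section, fix $f\in\F_1$ with unique minimizer $x^*$, and
$\epsilon\in(0,1)$. Let $K=\{x\in[0,1]:|x-x^*|\ge\epsilon/2\}$ and
$a=\min_Kf$. Choose $b$ with $f(x^*)<b<a$, and an interval $V\subseteq[0,1]$ of
length $|V|>0$ on which $f\le b$.

\subsection{The Bucketing Algorithm}

The one-dimensional soft-margin algorithm $B_k$ divides $[0,1]$ into $k=k(m)$
equal buckets and returns the centre of a least populated one.

\begin{theorem}
\label{thm:bucket}
If $k(m)\to\infty$ and $k(m)=o(m/\log m)$, then $B_k$ is consistent for $\F_1$.
\end{theorem}

We use the following lemma, which is also the only probability estimate in the
proof of the main theorem.

\begin{lemma}
\label{lem:compare}
Let $A$ and $B$ be measurable sets, possibly overlapping, with $\mu(A)\ge p$
and $\mu(B)\le q$, where $p>q>0$. Then
$$
\Pr\,[\,|A\cap S|\le|B\cap S|\,]\le e^{-m(\sqrt p-\sqrt q)^2}.
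$$
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{p/q}>1$. Pointwise,
$$
\lambda^{\one_B-\one_A}\le1+(\lambda-1)\one_B-(1-1/\lambda)\one_A :
$$
on $A\cap B$ this says $2\le\lambda+1/\lambda$, and elsewhere it is an
equality. The mean of the right side is at most
$1+(\lambda-1)q-(1-1/\lambda)p=1-(\sqrt p-\sqrt q)^2$. By Markov's inequality
and independence, the probability is at most
$\E\,\lambda^{|B\cap S|-|A\cap S|}\le(1-(\sqrt p-\sqrt q)^2)^m$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bucket}]
For large $m$, some bucket $J$ lies in $V$, and every bucket $I$ whose centre
is at least $\epsilon$ from $x^*$ lies in $K$. Thus $\mu(I)\ge a/k$ and
$\mu(J)\le b/k$. Choosing $I$ requires $|I\cap S|\le|J\cap S|$, so the error
probability is at most $k\,e^{-(\sqrt a-\sqrt b)^2m/k}\to0$. \qed
\end{proof}

Consistency is shown in \cite[Theorems 1 and 2]{BLPS} to hold for
$k=o(\sqrt m)$ and to fail for $k=\omega(m/\log m)$, and the location of the
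transition is asked for. Theorem~\ref{thm:bucket} places it at order
$m/\log m$.

\subsection{The Hard-Margin Algorithm}

The sample cuts $[0,1]$ into $m+1$ gaps, and the \emph{hard-margin} algorithm
returns the centre of a longest one. The proof of the next theorem
in~\cite{BLPS} goes through the coupon collector limit law and L\'evy's
asymptotics for the longest uniform gap. The standard first and second moment
estimates are enough. For precise results on the length of the longest gap, see
Deheuvels~\cite{Deheuvels}.

\begin{theorem}[\cite{BLPS}]
For densities in $\F_1$, the hard-margin algorithm is consistent.
\end{theorem}

\begin{proof}
Fix $c\in(b,a)$ and let $\ell=\ln m/(cm)$. Place $n=\lfloor|V|/\ell\rfloor$
disjoint open intervals of length $\ell$ in $V$, and let $Z$ count those that
$S$ misses. Then $\E Z\ge n(1-b\ell)^m=m^{1-b/c-o(1)}\to\infty$. Two disjoint
sets of masses $p,q$ are both missed with probability
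$(1-p-q)^m\le(1-p)^m(1-q)^m$. Hence $\operatorname{Var}Z\le\E Z$, and
$\Pr[Z=0]\to0$ by Chebyshev's inequality.

Suppose that $Z>0$, that $\ell\le\epsilon$, and that the output is at least
$\epsilon$ from $x^*$. Then the open interval of length $\ell$ centred at the
output lies in $K$ and is missed by $S$. It contains one of the intervals
$(j/m,\;j/m+\ell-1/m)$, $0\le j\le m$. The probability that $S$ misses one of
these that lies in $K$ is at most
$(m+1)e^{-a(m\ell-1)}=O(m^{1-a/c})\to0$. \qed
\end{proof}

\section{Learning Homogeneous Cuts in High Dimensions}
\label{sec:high}

Let $d\ge2$. For a unit vector $\bw$ and a nonempty set $Q$ of unit vectors,
define the closed sets
$$
h(\bw,\gamma)=\{\bx\in\R^d:|\bw^T\bx|\le\gamma\},\qquad
h(Q,\gamma)=\bigcap_{\bu\in Q}h(\bu,\gamma).
$$
Given a margin $\gamma=\gamma(m)>0$, the soft-margin algorithm $H_\gamma$
returns a unit vector $\bw$ minimizing $|h(\bw,\gamma)\cap S|$, with any rule
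for ties. The following theorem contains \cite[Theorem~4]{BLPS}.

\begin{theorem}
\label{thm:main}
The algorithm $H_\gamma$ is consistent for $\F_d$ whenever $\gamma(m)\to0$ and
$\gamma(m)=\omega(\log m/m)$.
\end{theorem}

For the proof we need one limit, which connects strips with hyperplanes.

\begin{lemma}
\label{lem:mass}
Let $f\in\F_d$ and $\gamma=\gamma(m)\to0$. Suppose that the sets
$Q_m\subseteq\Sph^{d-1}$ have diameter $o(\gamma)$ and contain points
$\bw_m\to\bw$. Then $\mu(h(Q_m,\gamma))/\gamma\to2\fb(\bw)$.
\end{lemma}

\begin{proof}
Choose rotations $R_m$ that tend to the identity and satisfy $R_m\bw=\bw_m$.
The strip $h(\bw_m,\gamma)$ contains $h(Q_m,\gamma)$ and consists of the points
$\bx_m=R_m(\by+\gamma t\bw)$ with $\by\in h(\bw)$ and $|t|\le1$. Therefore
$$
\frac{\mu(h(Q_m,\gamma))}{\gamma}
=\int_{-1}^1\int_{h(\bw)}f(\bx_m)\,\one[\bx_m\in h(Q_m,\gamma)]\ud\by\ud t .
$$
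Fix $\by$ and $|t|<1$. Then $\bx_m\to\by$, and the indicator is eventually $1$,
because
$$
\sup_{\bu\in Q_m}|\bu^T\bx_m|\le\gamma|t|+\|\bx_m\|\operatorname{diam}Q_m
=\gamma\,(|t|+o(1)).
$$
So the integrand tends to $f(\by)$, except possibly on the null set
$\|\by\|=1$. It is at most $\max f$ and vanishes for $\|\by\|>1$, so bounded
convergence applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that consistency fails for $f$. Then there are $\epsilon,\delta>0$ such
that, for infinitely many $m$, the output lies in the compact set
$K=\{\bw\in\Sph^{d-1}:D_E(\bw,\bw^*)\ge\epsilon\}$ with probability at least
$\delta$. The grid of cubes of side $1/m$ cuts $K$ into at most $(2m+1)^d$
cells, of diameter at most $\sqrt d/m=o(\gamma)$. For each such $m$, some cell
$Q_m$ satisfies
\begin{equation}
\label{eq:pigeon}
\Pr\,[H_\gamma(S)\in Q_m]\ge\delta\,(2m+1)^{-d}.
\end{equation}

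Pick $\bw_m\in Q_m$ and pass to a subsequence along which $\bw_m\to\bw\in K$.
As $\bw\ne\pm\bw^*$, there are numbers $a,b$ with $\fb(\bw^*)<b<a<\fb(\bw)$.
Consider the two non-random sets
$$
A_m=h(Q_m,\gamma),\qquad B_m=h(\bw^*,\gamma).
$$
Lemma~\ref{lem:mass}, applied to $Q_m$ and to $\{\bw^*\}$, shows that
$\mu(A_m)\ge2a\gamma$ and $\mu(B_m)\le2b\gamma$ for large $m$. On the other
hand, if $H_\gamma(S)\in Q_m$, then
$$
|A_m\cap S|\le|h(H_\gamma(S),\gamma)\cap S|\le|B_m\cap S| .
$$
By Lemma~\ref{lem:compare}, this has probability at most
$e^{-2(\sqrt a-\sqrt b)^2m\gamma}=m^{-\omega(1)}$,
contradicting~(\ref{eq:pigeon}). \qed
\end{proof}

The contradiction persists with $m^{-2}$ in place of $\delta$. The error
probabilities are therefore summable, and by the Borel-Cantelli lemma the
convergence is almost sure.

\section{The Possibility and the Limits of Unbounded Support}
\label{sec:unbounded}

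The preliminaries of~\cite{BLPS} take the unit ball as the domain and record
that $\fb$ is continuous, while the section containing the main theorem speaks
of continuous densities over $\R^d$. We show that the ball can be dropped as
long as the continuity of $\fb$ is kept, even just at the minimizer, and that
one cannot drop both. Here $\fb$ may take the value $\infty$.

\begin{theorem}
\label{thm:unbounded}
Let $d\ge2$ and let $\gamma$ be as in Theorem~\ref{thm:main}. Then $H_\gamma$
is consistent for the continuous densities on $\R^d$ whose $\fb$ is continuous
at its minimizer.
\end{theorem}

\begin{proof}
With Fatou's lemma in place of bounded convergence, the proof of
Lemma~\ref{lem:mass} gives
\begin{equation}
\label{eq:fatou}
\liminf_{m\to\infty}\mu(h(Q_m,\gamma))/\gamma\ge2\fb(\bw).
\end{equation}
This is all that the proof of Theorem~\ref{thm:main} asks of $A_m$. For $B_m$,
any non-random strip $h(\bu_m,\gamma)$ of mass at most $2b\gamma$ will do. We
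find one by averaging, as in the usual proof of Scheff\'e's lemma.

Let $g_m(\bu)=\mu(h(\bu,\gamma))/(2\gamma)$, and let $\sigma$ be the uniform
distribution on $\Sph^{d-1}$. The ratio $\sigma\{|u_1|\le s\}/(2s)$ is bounded
over $s>0$. As $s\to0$ it tends to the ratio of surface areas
$\kappa=|\Sph^{d-2}|/|\Sph^{d-1}|$, where $|\Sph^0|=2$. Since $d\ge2$, the
function $f(\bx)/\|\bx\|$ is integrable. By Fubini's theorem and dominated
convergence,
$$
\int g_m\ud\sigma
=\int f(\bx)\,\frac{\sigma\{|u_1|\le\gamma/\|\bx\|\}}{2\gamma}\ud\bx
\;\longrightarrow\;\kappa\int\frac{f(\bx)}{\|\bx\|}\ud\bx=\int\fb\ud\sigma .
$$
The last equality holds because, in polar coordinates, both sides are
$|\Sph^{d-2}|\int_0^\infty r^{d-2}\int f(r\bu)\ud\sigma(\bu)\ud r$.

Choose a spherical cap $C$ around $\bw^*$ on which $\fb<b$. By (\ref{eq:fatou})
for singletons, $\liminf g_m\ge\fb$ everywhere. Apply Fatou's lemma outside $C$
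and subtract from the finite limit above. This gives
$\limsup\int_Cg_m\ud\sigma\le\int_C\fb\ud\sigma<b\,\sigma(C)$. Hence for every
large $m$ some $\bu_m\in C$ has $g_m(\bu_m)\le b$. \qed
\end{proof}

\begin{theorem}
\label{thm:counter}
For no $\gamma$ as in Theorem~\ref{thm:main} is $H_\gamma$ consistent for the
family of all continuous densities on $\R^2$.
\end{theorem}

\begin{proof}
With a normalizing constant $c$, let
$$
f(x,y)=c\,\min\{1,e^{|x|}|y|\}\;e^{-(1+x^2)|y|}.
$$
Since $\int f(x,y)\ud y\le2c/(1+x^2)$, this function is integrable, and the
vertical strip $B=\{|x|\le\gamma\}$ has mass at most $4c\gamma$. The density
vanishes exactly on the $x$-axis, which is therefore the unique optimal line.
Also, $f\ge ce^{-2}$ on $T=\{(x,y):x\ge1,\ e^{-x}\le|y|\le x^{-2}\}$.

Fix a small $s_0>0$. Cut the set of unit normals to the lines $y=sx$,
$|s|\le s_0$, into cells by a grid of side $1/m^2$. Let $Q$ be a cell and $s$
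the slope of one of its lines; by symmetry, assume $s\ge0$. Put
$L=\max\{s,\gamma\}^{-1/4}$, which exceeds any prescribed constant once $s_0$
is small and $m$ is large. The parallelogram
$$
P=\{(x,sx+t):L\le x\le2L,\ \gamma/4\le t\le\gamma/2\}
$$
has area $L\gamma/4$. Its points satisfy $L^{-4}/4\le y\le3L^{-3}$, so
$P\subseteq T$. They lie within $\gamma/2$ of the line and have norm at most
$3\gamma^{-1/4}$. As $3\gamma^{-1/4}\sqrt2/m^2\le\gamma/2$ for large $m$, we
also have $P\subseteq h(Q,\gamma)$. Consequently
$\mu(h(Q,\gamma))\ge ce^{-2}L\gamma/4\ge5c\gamma$.

Lemma~\ref{lem:compare}, applied to $h(Q,\gamma)$ and $B$, gives
$\Pr[H_\gamma(S)\in Q]\le e^{-(\sqrt5-2)^2cm\gamma}$. There are polynomially
many cells, so the probability that the output line has slope in $[-s_0,s_0]$
tends to $0$. \qed
\end{proof}

\section{Conclusions and open questions}

The consistency of the soft-margin algorithm comes down to two facts. At the
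relevant resolution there are only polynomially many hyperplanes, and a heavier
set seldom receives fewer sample points than a lighter one. Using these facts
directly removes the empirical process theory from the proof and widens the
range of margins.

Theorem~\ref{thm:counter} concerns one algorithm, which is misled by mass far
from the origin. Is some other algorithm consistent for all continuous
densities on $\R^d$? It would also be interesting to apply the argument to the
non-linear separators proposed in~\cite{BLPS}. The proof of
Theorem~\ref{thm:main} uses linearity only to obtain a compact parameter set
with polynomially many cells and to compute the limit in Lemma~\ref{lem:mass}.

\begin{thebibliography}{9}

\bibitem{BLPS}
S.~Ben-David, T.~Lu, D.~P\'al, and M.~Sot\'akov\'a.
Learning low-density separators.
arXiv:0805.2891, 2008. Also in \emph{Proceedings of AISTATS}, PMLR 5:25--32,
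2009. Theorem numbers and open questions refer to the arXiv version.

\bibitem{Chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{Deheuvels}
P.~Deheuvels.
Strong limit theorems for maximal spacings from a general univariate
distribution.
\emph{Annals of Probability}, 12(4):1181--1193, 1984.

\bibitem{EM}
U.~Einmahl and D.~M. Mason.
Uniform in bandwidth consistency of kernel-type function estimators.
\emph{Annals of Statistics}, 33(3):1380--1403, 2005.

\bibitem{Hess}
C.~Hess.
Epi-convergence of sequences of normal integrands and strong consistency of the
maximum likelihood estimator.
\emph{Annals of Statistics}, 24(3):1298--1315, 1996.

\bibitem{Hofmeyr}
D.~P. Hofmeyr.
Clustering large data sets with incremental estimation of low-density
separating hyperplanes.
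arXiv:2108.03442, 2021.

\bibitem{PHT}
N.~G. Pavlidis, D.~P. Hofmeyr, and S.~K. Tasoulis.
Minimum density hyperplanes.
\emph{Journal of Machine Learning Research}, 17:1--33, 2016.

\bibitem{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\end{thebibliography}

\end{document}
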